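# A Telescoping Proof of the Li–Wu Convergence Theorem for the MMS Iteration Method for Horizontal LCP of $H_+$-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Wu (Mathematics, 11 (2023) 1842) proved that the modulus-based matrix splitting (MMS) iteration method converges for the horizontal linear complementarity problem with $H_+$-matrices $A$ and $B$. Their main assumptions are an $H$-splitting of $A$, an $H$-compatible splitting of $B$, a sign and size condition on the off-diagonal entries, and a parameter matrix in one of two ranges. We give a simpler, self-contained proof of the whole theorem. One telescoping sum shows that the steps of the iteration are absolutely summable in both ranges. No iteration matrix, matrix norm or spectral radius is used, and the existence and uniqueness of the solution follow from the same argument.

**Keywords:** horizontal linear complementarity problem; $H_+$-matrix; MMS iteration method; telescoping sum

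**MSC:** 65F10; 90C33

## 1. Introduction

Given $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the horizontal linear complementarity problem (HLCP) asks for $z,w\in\mathbb R^n$ with

$$Az=Bw+q,\qquad z\ge0,\quad w\ge0,\quad z^Tw=0. \tag{1}$$

When one of the two matrices is the identity, this is the linear complementarity problem (LCP), whose theory and applications are covered in [1].

Bai [2] introduced the modulus-based matrix splitting (MMS) iteration method for the LCP, and Zhang and Ren [3] proved its convergence for $H$-splittings; see [4] for a recent survey. Mezzadri and Galligani [5] extended the method to the HLCP. Their convergence conditions were weakened by Zheng and Vong [6], whose result was improved in turn by Li and Wu [7]. Our account of [5,6] follows the one in [7].

**The MMS method** [5,6]. Fix $r>0$, a positive diagonal matrix $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$, and splittings $A=M_A-N_A$ and $B=M_B-N_B$. Starting from any $x^{(0)}\in\mathbb R^n$, solve

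$$(M_A+M_B\Omega)x^{(k+1)}=(N_A+N_B\Omega)x^{(k)}+(B\Omega-A)|x^{(k)}|+rq \tag{2}$$

for $k=0,1,2,\dots$, and set

$$z^{(k)}=\frac1r\big(|x^{(k)}|+x^{(k)}\big),\qquad w^{(k)}=\frac1r\Omega\big(|x^{(k)}|-x^{(k)}\big). \tag{3}$$

The method is *convergent* if $(z^{(k)},w^{(k)})$ tends to a solution of (1) for every $x^{(0)}$. (In [7], the equation in (1) is printed with a trailing "$\ge0$". We read this as a misprint: it is not part of the standard HLCP, and the solution prescribed in Example 1 of [7] does not satisfy it.)

We use the following notation. Absolute values and inequalities are entrywise, $e=(1,\dots,1)^T$, and $D_A$ is the diagonal part of $A=(a_{ij})$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$.

A *$Z$-matrix* has nonpositive off-diagonal entries, and a *nonsingular $M$-matrix* is a $Z$-matrix $P$ with $P^{-1}\ge0$. Such a $P$ has a positive diagonal, since otherwise a row of $P$, and hence of $PP^{-1}$, would be nonpositive. We call $A$ an *$H_+$-matrix* if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix, and *strictly diagonally dominant* (s.d.d.) if $\langle A\rangle e>0$. A splitting $A=M-N$ is an *$H$-splitting* if $\langle M\rangle-|N|$ is a nonsingular $M$-matrix, and is *$H$-compatible* if $\langle M\rangle-|N|=\langle A\rangle$.

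The main result of Li and Wu is the following.

**Theorem 1** ([7], Theorem 2). *Let $A,B$ be $H_+$-matrices and $\Omega$ a positive diagonal matrix such that, for $i\ne j$,*

$$|b_{ij}|\omega_j\le|a_{ij}|,\qquad\text{and}\qquad\operatorname{sign}(b_{ij})=\operatorname{sign}(a_{ij})\ \text{ whenever } b_{ij}\ne0. \tag{4}$$

*Suppose that $A=M_A-N_A$ is an $H$-splitting, $B=M_B-N_B$ is $H$-compatible, and $M_A+M_B\Omega$ is an $H_+$-matrix. Then the MMS method is convergent in each of the following cases:*

*(a) $\Omega\ge D_AD_B^{-1}$;*

*(b) for a positive diagonal matrix $D$ such that $\langle M_A+M_B\Omega\rangle D$ is s.d.d.,*

$$D_B^{-1}\Big(D_A-\tfrac12D^{-1}\big(\langle A\rangle+\langle M_A\rangle-|N_A|\big)D\Big)e<\Omega e<D_AD_B^{-1}e. \tag{5}$$

The only earlier proof known to us is the one in [7], which refers to [6] for case (a). In case (b), it starts from a solution $x^*$ and an error inequality $|x^{(k+1)}-x^*|\le\hat W|x^{(k)}-x^*|$ based on [6]. That inequality rests on Ostrowski's bound $|M^{-1}|\le\langle M\rangle^{-1}$. The proof then obtains $\rho(\hat W)<1$ from a diagonal similarity and a norm estimate for s.d.d. matrices ([6], Lemma 2.3; estimates of this kind go back to Hu [8]). Analyses of related methods, such as [9], work with $M$-splittings, for which the bound on the spectral radius comes from the regular splitting theorem [10].

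The purpose of this paper is to prove both cases of Theorem 1 without any of these tools. We borrow three ideas. The comparison of successive iterates was used for the LCP by Ahn [11], under a spectral radius condition. The telescoping device is adapted from the classical proof that weak regular splittings converge, where it bounds the partial sums of a Neumann series ([12], Section 2.4). The entrywise algebra in (10) below is essentially that of [6,7], written once for both cases. Our contribution is to telescope the implicit equation (2) directly, so that there is no iteration matrix to estimate.

## 2. A Simpler Convergence Proof

The idea is already visible for scalars. Suppose that nonnegative numbers satisfy $s\delta_k\le t\delta_{k-1}$ with $s>t\ge0$. One can divide by $s$ and study the powers of $t/s$. One can also subtract $t\delta_k$ and sum, which gives $(s-t)(\delta_1+\dots+\delta_m)\le t\delta_0$. For matrices, the second route needs only that $s-t$ have a nonnegative inverse, and this is part of the definition of a nonsingular $M$-matrix.

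**Theorem 2.** *Let $A,B$ have positive diagonals and let $\Omega$ be a positive diagonal matrix. Suppose that $A=M_A-N_A$ is an $H$-splitting, $B=M_B-N_B$ is $H$-compatible, and the $Z$-matrix*

$$K=\langle M_A\rangle-|N_A|+\langle B\rangle\Omega-|B\Omega-A| \tag{6}$$

*is a nonsingular $M$-matrix. Then the MMS method is well defined and convergent, and (1) has exactly one solution.*

**Proof.** Put $M=M_A+M_B\Omega$. By $H$-compatibility, $K=S-T$ with

$$S=\langle M_A\rangle+\langle M_B\rangle\Omega,\qquad T=|N_A|+|N_B|\Omega+|B\Omega-A|\ge0.$$

In each splitting, the diagonal entries satisfy $|m_{ii}|>|n_{ii}|$ and $m_{ii}-n_{ii}>0$, so $m_{ii}>0$. Thus $S$ and $M$ have the same positive diagonal, and the triangle inequality in each row gives

$$S|v|\le|Mv|\qquad\text{for all }v\in\mathbb R^n. \tag{7}$$

If $Mv=0$, then $K|v|\le S|v|\le0$, and $K^{-1}\ge0$ forces $v=0$. Hence (2) is well defined.

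Let $\delta_k=|x^{(k+1)}-x^{(k)}|$. Subtracting consecutive instances of (2), and using (7) and $\big||x|-|y|\big|\le|x-y|$, we get

$$S\delta_k\le\big|M(x^{(k+1)}-x^{(k)})\big|\le T\delta_{k-1}\qquad(k\ge1). \tag{8}$$

Therefore $K\delta_k\le T\delta_{k-1}-T\delta_k$. The right side telescopes, so $K(\delta_1+\dots+\delta_m)\le T\delta_0-T\delta_m\le T\delta_0$, and

$$\delta_1+\dots+\delta_m\le K^{-1}T\delta_0\qquad\text{for every }m. \tag{9}$$

The steps are thus absolutely summable, and $x^{(k)}$ has a limit $x^*$. In the limit, (2) reads

$$A(|x^*|+x^*)=B\Omega(|x^*|-x^*)+rq.$$

Since the vectors (3) are nonnegative and complementary, their limits solve (1).

Finally, any solution $(z,w)$ of (1) arises through (3) from $y=\frac r2(z-\Omega^{-1}w)$, and this $y$ is a fixed point of (2). Subtracting the equations for $y$ and $x^*$ as in (8) gives $K|y-x^*|\le0$, so $y=x^*$. □

To check the hypothesis on $K$ we use a textbook criterion ([13], Chapter 6), whose proof we include.

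**Lemma 1.** *If $K$ is a $Z$-matrix and $Kd>0$ for some vector $d>0$, then $K$ is a nonsingular $M$-matrix.*

**Proof.** Let $Ku\ge0$, and let $t=\min_j u_j/d_j$ be attained at $i$. The vector $u-td$ is nonnegative and its $i$th entry is zero, so $(K(u-td))_i\le0$. Hence $0\le(Ku)_i\le t(Kd)_i$, which gives $t\ge0$ and $u\ge0$. Applied to $\pm u$ with $Ku=0$, this shows that $K$ is nonsingular. Applied to the columns of $K^{-1}$, it shows that $K^{-1}\ge0$. □

**Proof of Theorem 1.** Put $P=\langle M_A\rangle-|N_A|$ and $\Delta=\max(D_A-D_B\Omega,\,0)$, taken entrywise. By (4), the off-diagonal entries of $\langle B\rangle\Omega-|B\Omega-A|$ are $-|a_{ij}|$. Its diagonal entries are $b_{ii}\omega_i-|b_{ii}\omega_i-a_{ii}|=a_{ii}-2\Delta_{ii}$. Hence

$$K=P+\langle A\rangle-2\Delta. \tag{10}$$

By Lemma 1 and Theorem 2, it suffices to find $d>0$ with $Kd>0$.

In case (a), take $d=P^{-1}e$, which is positive because $P^{-1}\ge0$ has no zero row. Here $\Delta=0$, and $\langle A\rangle\ge P$ by the triangle inequality. So $Kd\ge2Pd=2e>0$.

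In case (b), take $d=De$. Here $\Delta=D_A-D_B\Omega$, and the left inequality in (5), multiplied by $2DD_B$, is exactly $Kd>0$. □

In contrast with the proof in [7], this argument quotes no outside result and needs no solution in advance. The two cases differ only in the choice of $d$. Two hypotheses of Theorem 1 were never used, namely that $M_A+M_B\Omega$ is an $H_+$-matrix and that $\langle M_A+M_B\Omega\rangle D$ is s.d.d. We do not claim the condition on $K$ as a new kind of criterion, since it is the one to which the regular splitting theorem would also lead. The gain is in the proof.

Linear convergence, which the spectral radius argument provides, can also be read off from (9).

**Corollary 1.** *Under the assumptions of Theorem 1 or Theorem 2, let $K$ and $T$ be as above and put $c=\|K^{-1}T\|_1$. Then, for $k\ge1$,*

$$|x^*-x^{(k)}|\le K^{-1}T\,|x^{(k)}-x^{(k-1)}|$$

*and*

$$\|x^*-x^{(k)}\|_1\le(1+c)\Big(\frac c{1+c}\Big)^k\|x^{(1)}-x^{(0)}\|_1.$$

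**Proof.** Applying (9) to the iteration started at $x^{(k-1)}$ gives $|x^*-x^{(k)}|\le\sum_{j\ge k}\delta_j\le K^{-1}T\delta_{k-1}$. The tails $\tau_k=\sum_{j\ge k}\|\delta_j\|_1$ therefore satisfy $\tau_k\le c(\tau_{k-1}-\tau_k)$, that is, $\tau_k\le\frac c{1+c}\tau_{k-1}$. The second bound follows because $\|x^*-x^{(k)}\|_1\le\tau_k$ and $\tau_0\le(1+c)\|\delta_0\|_1$. □

## 3. Examples

We illustrate Theorem 2 on the two examples of [7]. All calculations are exact, and none is needed for Section 2.

**Example 1.** Let

$$A=\begin{pmatrix}6&2\\2&6\end{pmatrix},\quad B=\begin{pmatrix}6&1\\3&6\end{pmatrix},\quad M_A=\begin{pmatrix}6&0\\3.5&6\end{pmatrix},\quad M_B=6I.$$

These define an $H$-splitting of $A$ and an $H$-compatible splitting of $B$. Condition (4) means $\omega_1\le2/3$ and $\omega_2\le2$. In this range, (10) gives

$$K=\begin{pmatrix}12\omega_1&-4\\-7&12\min(\omega_2,1)\end{pmatrix},$$

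so the method converges whenever $\omega_1\min(\omega_2,1)>7/36$. This includes $\Omega=\operatorname{diag}(2/3,\,2)$, which falls under neither (a) nor (b), because $D_AD_B^{-1}=I$.

**Example 2.** Let $m\ge2$, $n=m^2$ and $C=\operatorname{tridiag}(-1,4,-1)\in\mathbb R^{m\times m}$, and take

$$A=\operatorname{blktridiag}(-I,C,-I)+4I,\qquad B=I\otimes C,\qquad\Omega=\omega I,\quad1<\omega\le2.$$

The Jacobi and Gauss–Seidel splittings of $A$ and $B$ are $H$-compatible. Those of $A$ are also $H$-splittings, by Lemma 1 with $d=e$.

By (6), $K=A+\omega B-|\omega B-A|$. Each row of $K$ has diagonal entry $8\omega$. Its other nonzero entries are at most two equal to $-2\omega$ and at most two equal to $-2$. Thus $Ke\ge4(\omega-1)e>0$, and both methods converge for every $m\ge2$.

This accounts for the convergence reported in Tables 1–3 of [7] for $\omega=2$, $1.5$ and $1.2$. Theorem 1 does not cover these values, since $a_{12}=b_{12}=-1$ and so (4) would require $\omega\le1$.

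## 4. Conclusions

We have proved the Li–Wu convergence theorem for the MMS method in full, using the triangle inequality, one telescoping sum and an elementary criterion for $M$-matrices. Under the same hypotheses, the argument also gives unique solvability of the HLCP, a componentwise error bound and linear convergence. It shows that the two assumptions on $M_A+M_B\Omega$ can be omitted.
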